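# Generalized Matrix Factor Model with Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing likelihood theory for generalized factor models requires a lower bound on the curvature of every entry's log-likelihood. For binary data with latent noise level $\sigma$, the resulting error bounds grow exponentially in $1/\sigma$. This article removes that requirement for probit and logit matrix factor models. We assume conditionally independent entries and at least two row and two column factors. The loadings and factors have lengths of order one and independent directions with positive continuous densities. Let $L^2=\min\{p_1p_2,p_1T,p_2T\}$, with each dimension growing faster than the logarithm of the largest. For every $\sigma\in[0,1]$, constrained maximum likelihood recovers the directions at rate $\sqrt\sigma/L+1/L^2$ and the signal array at rate $\min\{1,1/(\sqrt\sigma L)\}$, up to logarithmic factors. These errors are averaged over all loadings and over the factor matrices that are not close to rank one. Both rates are minimax optimal up to the logarithms. For comparable dimensions and $\sigma\ge L^{-2+\nu}$, with any fixed $\nu>0$, the estimator of a randomly chosen loading or factor is asymptotically normal with the oracle variance, after a common change of basis. The exponent $2$ is sharp, since the signal cannot be estimated consistently when $\sigma=O(L^{-2})$.

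## 1 Introduction

Many matrix sequences record decisions: whether one country exports to another in a given year, or whether a company discloses an item in a given quarter. Factor analysis explains such arrays by a few row characteristics, column characteristics and common shocks. It ought to work best when these explain nearly all of the decisions. The present paper studies this situation, in which the available guarantees give no information.

Linear matrix factor models were developed by Wang et al. (2019), Yu et al. (2022) and Chen and Fan (2023), among others. Likelihood theory for nonlinear vector factor models is given in Chen et al. (2021), Wang (2022), Liu et al. (2023) and Cui and Xu (2025). Kong and Zhang (2024) joined the two lines in the generalized matrix factor model (GMFM). For $T$ matrices of size $p_1\times p_2$, they obtained central limit theorems and the rate $1/L$, where
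$$L^2=\min\{p_1p_2,\ p_1T,\ p_2T\}.$$

However, this theory rests on a positive lower bound for the curvature of each entry's log-likelihood, such as Assumption 2 of Kong and Zhang (2024). For binary data, that condition keeps every success probability away from zero and one. Huang and Gu (2026) allow the curvature to diminish, but their bounds still involve its minimum over the range of the natural parameter. This minimum is exponentially small when the signal dominates the noise.

The one-bit completion literature meets the same obstacle and treats noise as a requirement for recovery (Davenport et al., 2014; Ghadermarzy et al., 2019). The closest result to ours is the phase diagram of Wang and Li (2020). For a three-way probit array with signal bounded by $\alpha$ and small noise level $\sigma$, their error bound has order $\sigma e^{\alpha^2/\sigma^2}/L$, while their lower bound has order $\sigma/L$. They also note that recovery can fail at $\sigma=0$. Much sharper results exist for a single binary regression with an observed Gaussian design (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). In a factor model, the design must itself be recovered from the same bits.

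We consider the binary GMFM
$$x_{ijt}=\operatorname{sign}(\pi^0_{ijt}+\sigma\varepsilon_{ijt}),\qquad \pi_{ijt}=r_i'F_tc_j,\qquad 0\le\sigma\le1, \tag{1}$$
where $r_i\in\mathbb R^{k_1}$, $c_j\in\mathbb R^{k_2}$, $F_t\in\mathbb R^{k_1\times k_2}$, and the superscript $0$ marks true values. The errors are independent, $k_1,k_2\ge2$, and the loadings and factors have independent, continuously distributed directions with full support. Under the assumptions of Section 2.2 we make three contributions. Rates are quoted up to logarithms, and the losses leave out factor matrices near rank one.

First, maximum likelihood estimates the directions of the loadings and factors at rate $\sqrt\sigma/L+1/L^2$. This bound improves as the noise decreases, and it ends at the square of the usual rate. The signal itself is estimated at rate $1/(\sqrt\sigma L)$, so the exponential factor $\sigma e^{\alpha^2/\sigma^2}$ is replaced by $\sigma^{-1/2}$.

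Second, for comparable dimensions, ordinary likelihood inference on a typical loading or factor remains valid for $\sigma\ge L^{-2+\nu}$. The variance is the one attainable if all other parameters were known. Near the lower end of this range, each parameter is determined by only about $L^\nu$ informative entries.

Third, matching lower bounds show that both rates, and the threshold $\sigma\approx L^{-2}$, are optimal.

The proofs replace entrywise curvature by a rigidity property of the few entries whose signal is near zero. The identification step passes to a continuum model, an idea from ordinal scaling (Shepard, 1966; Kleindessner and von Luxburg, 2014; Arias-Castro et al., 2023). Our distributional assumption excludes the known worst-case examples, so there is no conflict with them. In contrast to Kong and Zhang (2024), we do not allow dependent errors or serially dependent factor directions.

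Section 2 gives the estimator and the assumptions. Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

## 2 Methodology and Set Up

### 2.1 Methodology

Rows, columns and times are the three *modes*. A *block* $a$ is a row, a column or a time, and $\theta_a$ is the corresponding $r_i$, $c_j$ or $F_t$, treated as a vector. We write $a\in e$ if $a$ is one of the three blocks of the entry $e=(i,j,t)$. Put $n=p_1+p_2+T$ and $N=p_1p_2T$. The Euclidean or Frobenius norm is $|\cdot|$, and $\bar x=x/|x|$.

Let $\Psi_e$ be the distribution function of $\varepsilon_e$. The log-likelihood is
$$\mathcal L(\theta)=\sum_e l_e(\pi_e/\sigma),\qquad l_e(z)=\log\Psi_e(x_ez).$$
It is unchanged by any change of basis $g=(A,B)$, with $A$ and $B$ invertible, acting by
$$g\theta=\big(Ar_i,\ A'^{-1}F_tB^{-1},\ Bc_j\big).$$
Let $\Sigma_r=p_1^{-1}\sum_ir_ir_i'$ and $\Sigma_c=p_2^{-1}\sum_jc_jc_j'$. The estimator $\hat\theta$ is any maximizer of $\mathcal L$ over
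$$\Theta=\{\theta:\ \Sigma_r=I,\ \Sigma_c=I,\ M_1^{-1}\le|\theta_a|\le M_1\text{ for all }a\}.$$
Up to rotation, this is the constrained estimator of Kong and Zhang (2024), with two-sided bounds on the lengths. For $\sigma=0$, $\hat\theta$ is any point of $\Theta$ with $x_e\pi_e>0$ for all $e$. The factors absorb constants, so $\sigma$ needs to be known only up to a bounded factor.

Throughout, $c$ and $C$ are positive constants that do not depend on $\sigma$ or the dimensions, and "w.p.a.1" means with probability approaching one.

### 2.2 Set Up Assumptions

**Assumption 1.** The $\varepsilon_e$ are independent of each other and of $\theta^0$. Each is standard normal or standard logistic. Its type is known and nonrandom, and may vary with $e$. The level $\sigma\in[0,1]$ may depend on the dimensions.

**Assumption 2.**

1. The numbers $k_1,k_2\ge2$ are fixed and known.
2. $M^{-1}\le|\theta^0_a|\le M$ for all $a$ and a constant $M\ge2$.
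3. The directions $u_i=\bar r_i^0$, $v_j=\bar c_j^0$ and $G_t=\bar F_t^0$ are mutually independent. Within each mode they share a fixed, continuous, strictly positive density on the unit sphere.

The densities are unknown, and the lengths may depend on the directions in any way. The direction of any nondegenerate Gaussian vector has such a density. Under Assumption 2, the eigenvalues of $\Sigma_r^0$ and $\Sigma_c^0$ are bounded above and below w.p.a.1. We take the constant $M_1$ so large that, w.p.a.1, the version of $\theta^0$ normalized to $\Sigma_r=I$, $\Sigma_c=I$ has all lengths in $[2/M_1,M_1/2]$.

**Assumption 3.** $\min\{p_1,p_2,T\}/\log n\to\infty$.

This implies $h_*:=\log^2n/L^2\to0$.

## 3 Asymptotic Theory

Fix any $\kappa\in(0,1/2)$ and let $\mathcal T=\{t:\operatorname{sv}_2(G_t)\ge\kappa\}$, where $\operatorname{sv}_2$ is the second largest singular value. The *core* consists of all rows, all columns and the times in $\mathcal T$. The expected fraction of omitted times is $O(\kappa)$. The estimator uses all the data and does not involve $\kappa$, but the constants below may depend on it. For a function $f$ on blocks, put
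$$\langle f\rangle=\frac1{p_1}\sum_if_i+\frac1{p_2}\sum_jf_j+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}f_t,\qquad\|f\|^2=\langle|f|^2\rangle .$$
Write $y_a=\bar\theta_a^0$. The direction loss and the signal loss are
$$\mathcal A(\theta)=\inf_g\big\langle|\overline{(g\theta)_a}-y_a|\big\rangle,\qquad \mathcal S(\theta)=\Big\{\frac1{p_1p_2|\mathcal T|}\sum_{i,j}\sum_{t\in\mathcal T}(\pi_{ijt}-\pi^0_{ijt})^2\Big\}^{1/2}.$$

### 3.1 Convergence Rates

The likelihood controls the fitted probabilities without any curvature condition. The difficulty is to pass from probabilities to parameters. Let
$$\Delta_e(\theta)=\Psi_e(\pi_e/\sigma)-\Psi_e(\pi_e^0/\sigma),$$
with the convention $\Psi_e(\pi/0)=(1+\operatorname{sign}\pi)/2$. Define
$$w_e=(|G_tv_j|-\kappa/2)_+\,(|G_t'u_i|-\kappa/2)_+\,1\{t\in\mathcal T\},$$
$$\mathcal D(\theta)=\frac1N\sum_e\Delta_e^2,\qquad\mathcal D_w(\theta)=\frac1N\sum_ew_e\Delta_e^2\le\mathcal D(\theta).$$

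**Proposition 1** (Average Consistency). *Under Assumptions 1–3, if a random sequence $\theta\in\Theta$ satisfies $\mathcal D(\theta)\xrightarrow{P}0$, then $\mathcal A(\theta)\xrightarrow{P}0$.*

The matrix structure matters here. In a vector model with two factors, the sign of $\lambda_i'f_t$ records only the orientation of two points on a circle. Every odd, orientation-preserving homeomorphism of the circle preserves these orientations, so the directions are not identified at $\sigma=0$. In the matrix model they are identified already for $k_1=k_2=2$.

The next result takes the place of strong concavity.

**Proposition 2** (Local Stability). *Under Assumptions 1–3, there are $\eta_0,C>0$ such that the following holds w.p.a.1. For every $\theta\in\Theta$ with $\mathcal A(\theta)\le\eta_0$ there is a $g=(A,B)$, with $A$, $B$ and their inverses bounded by $C$, for which*
$$\delta_a=\overline{(g\theta)_a}-y_a,\qquad\tau_a=\log\frac{|(g\theta)_a|}{|\theta^0_a|},\qquad\mathcal E=\Big\langle\frac{|\delta_a|^2}{\sigma+|\delta_a|}\Big\rangle$$
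*(with $0/0=0$) satisfy either $\sigma+\mathcal E\le Ch_*$ or*
$$\mathcal E+\sigma\|\tau\|^2\le C\,\mathcal D_w(\theta). \tag{2}$$

**Theorem 1** (Average Rate). *Under Assumptions 1–3, there is a constant $C$ such that, for any sequence $\sigma\in[0,1]$, w.p.a.1,*
$$\mathcal A(\hat\theta)\le C\Big(\frac{\sqrt{\sigma\log n}}{L}+\frac{\log^2n}{L^2}\Big).$$
*If $\sigma L^2\ge C\log^2n$, then also, w.p.a.1,*
$$\inf_g\|g\hat\theta-\theta^0\|+\mathcal S(\hat\theta)\le C\,\frac{\sqrt{\log n}}{\sqrt\sigma\,L}.$$

For smaller $\sigma$, the bound $\mathcal S(\hat\theta)\le C$ holds trivially. At $\sigma=1$ the theorem gives the rate of Kong and Zhang (2024) with an extra factor $\sqrt{\log n}$. At $\sigma=0$ it applies to every point of $\Theta$ that reproduces the signs.

**Remark 1** (Mixed types). Suppose that an arbitrary nonrandom set of entries is observed as $\pi^0_e+\sigma\varepsilon_e$, or as its positive part, with Gaussian $\varepsilon_e$. These are the linear and Tobit types. For $\sigma\ge n^{-10}$, Theorem 1 also holds for the maximizer of the mixed likelihood. The only change is noted in the proof of Lemma 1.

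### 3.2 Limit distributions

Let $I_e=\dot\Psi_e^2/\{\Psi_e(1-\Psi_e)\}$, where a dot denotes a derivative. The score and the Fisher information of block $a$, with all other blocks known, are
$$U_a=\partial_{\theta_a}\mathcal L(\theta^0),\qquad\mathcal I_a(\theta)=\sigma^{-2}\sum_{e\ni a}I_e(\pi_e/\sigma)\,\partial_{\theta_a}\pi_e\,(\partial_{\theta_a}\pi_e)' .$$
Write $\mathcal I_a=\mathcal I_a(\theta^0)$.

**Theorem 2** (Limit Distribution). *Let Assumptions 1 and 2 hold, with $p_1\asymp p_2\asymp T\to\infty$ and $n^{-2+\nu}\le\sigma\le1$ for a fixed $\nu>0$. Then there is a random change of basis $g$, common to all blocks, such that*
$$\frac1n\sum_{\text{all }a}\min\Big\{1,\ \big|\mathcal I_a^{1/2}\{(g\hat\theta)_a-\theta_a^0\}-\mathcal I_a^{-1/2}U_a\big|\Big\}\xrightarrow{P}0. \tag{3}$$
*If $a$ is drawn uniformly from any one mode, independently of everything else, then*
$$\mathcal I_a^{1/2}\{(g\hat\theta)_a-\theta_a^0\}\xrightarrow{d}\mathcal N(0,I).$$

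**Corollary 1.** *In the setting of Theorem 2, with $a$ drawn as there and $\theta^*=g^{-1}\theta^0$,*
$$(\hat\theta_a-\theta^*_a)'\,\mathcal I_a(\hat\theta)\,(\hat\theta_a-\theta^*_a)\xrightarrow{d}\chi^2_{\dim\theta_a}.$$

The usual confidence ellipsoids therefore need no correction, although they become very elongated. The proof shows that a typical block has error $O_p(1/(\sqrt\sigma L))$ along itself and $O_p(\sqrt\sigma/L)$ in the orthogonal directions, with no logarithmic factors.

### 3.3 Optimality of the rates

**Theorem 3** (Lower Bound). *Let Assumptions 1 and 3 hold. There is $c>0$ such that, for any sequence $\sigma\in[0,1]$ and any estimator $\tilde\theta$ with nonzero blocks,*
$$\liminf\ \sup P\Big\{\mathcal A(\tilde\theta)\ge c\Big(\frac{\sqrt\sigma}L+\frac1{L^2}\Big)\Big\}\ge\frac13,$$
$$\liminf\ \sup P\Big\{\mathcal S(\tilde\theta)\ge c\min\Big(1,\frac1{\sqrt\sigma L}\Big)\Big\}\ge\frac13 .$$
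*The suprema are over laws of $\theta^0$ that satisfy Assumption 2 with uniformly distributed directions.*

The signal is thus estimated consistently when $\sigma L^2\ge C\log^2n$, and no estimator does so when $\sigma L^2$ is bounded.

## 4 Conclusion

For the binary GMFM with independent errors and continuously distributed directions, we have determined the minimax rates up to logarithms at every noise level in $[0,1]$. Noise is needed only to recover lengths, and a level slightly above $L^{-2}$ is enough. For comparable dimensions, nearly the same level supports oracle inference by ordinary maximum likelihood. The results concern the global maximizer and do not address its computation. Dependent data, directions with restricted support and simultaneous inference for all blocks remain open.

## Supplementary Material

### A. Preliminaries

Put $q_e=u_i'G_tv_j$, and let $\nabla_{ea}$ be its gradient in $y_a$. This gradient is $G_tv_j$, $G_t'u_i$ or $u_iv_j'$, so $|\nabla_{ea}|\le1$ and $y_a'\nabla_{ea}=q_e$. Since the densities are bounded,
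$$P(|q_e|\le x\mid y_b,\ b\in e,\ b\ne a)\le Cx/|\nabla_{ea}|,\qquad P(|q_e|\le x\mid u_i,v_j)\le Cx. \tag{4}$$

We use the following fact, in which $x\wedge y=xy'-yx'$.

**(P)** If $Gv\wedge\Gamma v=0$ for all $v$ and $G$ has rank at least two, then $\Gamma\in\mathbb RG$. The same holds for rank one if also $G'u\wedge\Gamma'u=0$ for all $u$.

For the first claim, take a basis $(v_l)$ whose images $Gv_l$ are pairwise linearly independent. Then $\Gamma v_l=\lambda_lGv_l$, and testing $v_l+v_{l'}$ gives $\lambda_l=\lambda_{l'}$. For the second, the column and row spaces of $\Gamma$ lie in those of $G$.

We also use the matrix Bernstein inequality (Tropp, 2012). Let $Z_l$ be independent centered matrices with dimensions $O(n)$ and spectral norms at most $R$. Suppose $\sum EZ_lZ_l'$ and $\sum EZ_l'Z_l$ have spectral norms at most $V$. Then $\sum Z_l$ has spectral norm at most $C(\sqrt{V\log n}+R\log n)$, except with probability $n^{-10}$.

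The first lemma is a standard likelihood ratio bound; compare Wong and Shen (1995).

**Lemma 1.** *Let $\sigma\ge n^{-10}$. Consider a family of at most $2^n$ sets of entries, determined by $\theta^0$. W.p.a.1, for all $\theta\in\Theta$ and all $\mathcal B$ in the family,*
$$\sum_{e\in\mathcal B}\{l_e(\pi_e/\sigma)-l_e(\pi^0_e/\sigma)+\Delta_e^2(\theta)\}\le Cn\log n.$$

*Proof.* Condition on $\theta^0$. Two laws at total variation distance at least $|\Delta|$ have Hellinger affinity at most $e^{-\Delta^2/2}$. For fixed $\theta$ and $\mathcal B$, the exponential of half the sum therefore has mean at most one. Apply Markov's inequality and a union bound over the family and over an $n^{-30}$-net of $\Theta$ in the maximum norm. The net has at most $e^{Cn\log n}$ points. Each summand is $C\sigma^{-2}$-Lipschitz, so the bound extends to $\Theta$.

A linear or Tobit observation determines the sign, so the total variation bound still holds for it. Its Lipschitz constant is at most $C\sigma^{-2}\log n$ w.p.a.1. This covers Remark 1. ∎

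**Lemma 2.** *For each $b>0$ there are $\eta,K>0$ such that the following holds w.p.a.1 in each mode, with means taken over its core blocks. If unit vectors $y_a^*$ have mean distance at most $\eta$ from the $y_a$, and $W$ is an invertible matrix for which the mean of $\overline{Wy^*_a}\,\overline{Wy_a^*}'$ is at least $bI$, then $W$ has condition number at most $K$.*

*Proof.* Let $f_1$ be a top right singular vector and $f_2$ a bottom left singular vector of $W$. Then
$$|f_2'\overline{Wy^*}|\le\{\operatorname{cond}(W)\,|f_1'y^*|\}^{-1}.$$
By the uniform law of large numbers and Markov's inequality, the fraction of blocks with $|f_1'y_a^*|\le\sqrt\eta$ is at most $C\sqrt\eta$, uniformly in $f_1$. Hence $b\le C\sqrt\eta+\eta^{-1}\operatorname{cond}(W)^{-2}$. ∎

### B. Proof of Proposition 1

**Lemma 3.** *Let $(u,\hat u)$, $(v,\hat v)$ and $(G,\hat G)$ be three independent pairs of random unit vectors, where $u,v,G$ have the laws in Assumption 2. Suppose that $E\hat u\hat u'$ and $E\hat v\hat v'$ are nonsingular and that $(u'Gv)(\hat u'\hat G\hat v)\ge0$ a.s. Then, for some invertible $A$ and $B$,*
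$$u=\overline{A\hat u},\qquad v=\overline{B\hat v},\qquad G=\overline{A'^{-1}\hat GB^{-1}}\qquad\text{a.s.}$$

*Proof.* Say that nonzero nonrandom matrices $\hat Q$ and $Q$ *match* if $(u'Qv)(\hat u'\hat Q\hat v)\ge0$ a.s. This relation is closed. Similarly, nonzero vectors $\hat f,f\in\mathbb R^{k_1}$ match if $(u'f)(\hat u'\hat f)\ge0$ a.s., and likewise for $\hat b,b\in\mathbb R^{k_2}$. We repeatedly use that a homogeneous linear condition on $u$, or on $v$, which holds with positive probability holds identically.

*Step 1: every $\hat Q$ matches some $Q$.* Put $k_\epsilon(x)=(\epsilon-|x|)_+$. For unit $Q$ define
$$\Lambda_\epsilon(Q)=\frac{E[\hat G\{k_\epsilon(G-Q)-k_\epsilon(G+Q)\}]}{E[k_\epsilon(G-Q)+k_\epsilon(G+Q)]}.$$
This map is continuous and odd. Its value is a convex combination of unit matrices that match points within $\epsilon$ of $Q$. The Borsuk–Ulam theorem, applied to its projection on $\hat Q^\perp$, gives $Q_\epsilon$ with $\Lambda_\epsilon(Q_\epsilon)\in\mathbb R\hat Q$.

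Let $Q_\epsilon\to Q$ along a sequence $\epsilon\to0$. By Carathéodory's theorem and closedness, some multiple of $\hat Q$ is a convex combination, with positive weights, of unit matrices $\hat Q_l$ matching $Q$. If this multiple were zero, then $\hat u'\hat Q_l\hat v=0$ a.s. for each $l$, which contradicts nonsingularity. So $\hat Q$ matches $Q$ or $-Q$.

Take $\hat Q=\hat f\hat b'$ and condition on a value of $(v,\hat v)$ with $\hat b'\hat v\ne0$. This shows that every $\hat f$ matches some $f$. By symmetry, every $\hat b$ matches some $b$.

*Step 2: $\hat u$ and $\hat v$ charge no hyperplane.* Call $\hat b$ generic if $\hat b'\hat v\ne0$ a.s., and similarly for $\hat f$. Lebesgue almost every vector is generic. As $\hat v$ is not confined to a line, there are generic $\hat b_1,\hat b_2$ for which $s_1=\hat b_1'\hat v$ and $s_2=\hat b_2'\hat v$ have a product that takes each sign with positive probability. Their matches $b_1,b_2$ are then linearly independent. We keep these vectors for the rest of the proof.

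Suppose that $\Omega=\{\hat u'\hat f_1=0\}$ has positive probability for some $\hat f_1\neq0$. Its complement has positive probability too. Take a generic $\hat f_2$, and let $Q$ be a limit, as $\epsilon\downarrow0$, of unit matches of $\hat f_1\hat b_1'+\epsilon\hat f_2\hat b_2'$. Almost surely, $u'Qv$ has the sign of $(\hat u'\hat f_1)(b_1'v)$ off $\Omega$, and the sign of $(\hat u'\hat f_2)(b_2'v)$ on $\Omega$. So $Q'u\in\mathbb Rb_1$ off $\Omega$ and $Q'u\in\mathbb Rb_2$ on $\Omega$. Both conditions then hold for all $u$, which forces $Q=0$, a contradiction. The argument for $\hat v$ is symmetric.

Each $\hat f$ now has a unique unit match $\phi(\hat f)$. On the sphere, $\phi$ is continuous and odd, hence onto. If $\hat Q$ matches $Q$, then
$$\phi(\hat Q\hat v)=\overline{Qv}\quad\text{a.s.} \tag{5}$$

*Step 3: $\phi$ is injective.* Suppose that $\phi(\hat f_1)=\phi(\hat f_2)=f$ with $\hat f_1,\hat f_2$ linearly independent. Apply (5) to $\hat Q=\hat f_1\hat b_1'+\lambda\hat f_2\hat b_2'$, with $\lambda\ne0$. The event $\{s_1>0,\lambda s_2>0\}$ has positive probability, and on it $Qv\in\mathbb Rf$. So $Qv\in\mathbb Rf$ for all $v$, and $\phi(s_1\hat f_1+\lambda s_2\hat f_2)=\pm f$ a.s. Varying $\lambda$ gives $\phi=\pm f$ on a whole great circle. This is impossible for a continuous odd map.

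*Step 4: $\phi$ is induced by a linear map.* Let $\hat f$ be a positive combination of $\hat f_1$ and $\hat f_2$. Then $u'\phi(\hat f)\ge0$ whenever $u'\phi(\hat f_1)>0$ and $u'\phi(\hat f_2)>0$. Thus $\phi(\hat f)$ lies in the span of $\phi(\hat f_1)$ and $\phi(\hat f_2)$, and the homeomorphism $\phi$ maps great circles onto great circles. For $k_1\ge3$, the claim follows from the fundamental theorem of projective geometry.

Let $k_1=2$ and $s=(s_1,s_2)'$. By (5), for each invertible $2\times2$ matrix $W$ there is $Q_W$ with $\phi(Ws)=\overline{Q_Wv}$ a.s. It has rank two, because $\bar s$ has no atoms. Thus $\phi W\phi^{-1}(\overline{Q_Iv})=\overline{Q_Wv}$ wherever both sides are defined. Restrict $v$ to a plane on which $Q_I$ and $Q_W$ are injective. This shows that $\phi W\phi^{-1}$ is a Möbius map of the projective line.

Compose $\phi$ with a Möbius map so that it fixes $0$, $1$ and $\infty$. It then conjugates each nontrivial translation to a Möbius map whose only fixed point is $\infty$, which is again a translation. So $\phi$ is additive and continuous, and hence the identity.

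In all cases $\phi(\hat f)=\overline{A'^{-1}\hat f}$ for some $A$. Comparing signs for a countable dense set of $\hat f$ gives $u=\overline{A\hat u}$ a.s. Similarly $v=\overline{B\hat v}$. The bilinear forms $G$ and $A'^{-1}\hat GB^{-1}$ then never have opposite signs. By (P), they are positively proportional. ∎

*Proof of Proposition 1.* Pass to a subsequence along which, almost surely, $\mathcal D\to0$ and the empirical laws of the true directions converge. Fix such an outcome. Along any further subsequence we may assume that the empirical law of $(y_a,\bar\theta_a)$ converges weakly in each mode. The limiting second moments of $\bar r_i$ and $\bar c_j$ are at least $M_1^{-2}I$.

If $\pi_e\pi_e^0<0$ and $|q_e|\ge x$, then $|\Delta_e|\ge c(x)>0$, uniformly in $\sigma\le1$. Together with $\mathcal D\to0$, this shows that the limits satisfy the hypotheses of Lemma 3. For the $g$ supplied by that lemma, the average direction error tends to zero. ∎

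### C. The entries near the threshold

Let $\mathcal Z$ be the set of unit triples $(u,v,G)$ with $u'Gv=0$, $\operatorname{sv}_2(G)>\kappa$ and $\min\{|Gv|,|G'u|\}>\kappa/2$.

**Lemma 4.** *Let $\alpha$ and $\beta$ be continuous functions on the row and column spheres, and let $\Gamma$ be any function of $G$.*

1. *If $\alpha(u)\perp u$, $\beta(v)\perp v$ and $\alpha(u)'Gv+u'\Gamma(G)v+u'G\beta(v)=0$ on $\mathcal Z$, then $\alpha$ and $\beta$ are the tangential parts of linear maps.*
2. *If the functions are scalar and $\alpha(u)+\beta(v)+\Gamma(G)=0$ on $\mathcal Z$, then $\alpha$ and $\beta$ are constant.*

*Proof.* Choose any two-dimensional subspaces of $\mathbb R^{k_1}$ and $\mathbb R^{k_2}$, and identify each isometrically with $\mathbb R^2$. For a rotation $W$, let $G_W$ represent the form $\det(Wu,v)$ on these planes and vanish on their orthogonal complements. Let $f$ be orthogonal to the first plane, let $b$ lie in the second, and put $G=G_W+tfb'$. For small $t$, $(u,Wu,\bar G)\in\mathcal Z$ for every unit $u$ in the first plane.

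In part 1, the function $\alpha(u)'GWu+u'G\beta(Wu)$ is therefore a quadratic form on this circle. Subtracting the case $t=0$ shows that $(\alpha(u)'f)(b'Wu)$ is a quadratic form for all such $f$ and $b$.

The case $t=0$ says that $\beta_0(Wu)-\alpha_0(u)$ is a quadratic form. Here $\alpha_0(u)=\det(u,\alpha(u))$ and $\beta_0(v)=\det(v,\beta(v))$ are computed from the components in the planes. So $\beta_0(Wu)-\beta_0(u)$ has only the Fourier modes $0,\pm2$, for every $W$. The same then holds for $\beta_0$ and $\alpha_0$.

It follows that $Q(u)=u\wedge\alpha(u)$, extended homogeneously with degree two, is quadratic on every plane. Its entries are continuous and obey the parallelogram law, so they are quadratic forms. They satisfy $Q_{ab}u_l+Q_{bl}u_a+Q_{la}u_b=0$ for all coordinates $a,b,l$. Applying $\sum_l\partial_l$ gives
$$k_1Q=u\wedge m(u),\qquad m_b=\sum_l\partial_lQ_{lb},$$
and $m$ is linear. This proves the claim for $\alpha$. The claim for $\beta$ is symmetric.

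In part 2, $\beta(Wu)-\beta(u)$ is constant in $u$, and integration shows that the constant is zero. So $\beta$, and then $\alpha$, is constant on every great circle. ∎

For dyadic $h$, define the band average
$$\mu_h[f]=\frac{2}{h\,p_1p_2|\mathcal T|}\sum_ew_e\,1\{h/2<|q_e|\le h\}\,f_e .$$
Let $\mu_h[f\mid a]$ be the corresponding average over the entries through a core block $a$. Thus $\mu_h[f]$ is the mean of $\mu_h[f\mid a]$ over any one mode.

A *tangent field* $d$ on the core has $d_a\perp y_a$, and we put $(Jd)_e=\sum_{a\in e}\nabla_{ea}'d_a$. Let $\mathcal G$ be the space of tangential parts of $(\dot Au_i,\ -\dot A'G_t-G_t\dot B,\ \dot Bv_j)$, where $\dot A$ and $\dot B$ range over traceless matrices. By the law of large numbers, w.p.a.1,
$$|\dot A|+|\dot B|+\max_a|\gamma_a|\le C\|\gamma\|\quad\text{for all }\gamma\in\mathcal G. \tag{6}$$
Let $\mathcal G_0$ be the space of scalar fields that are constant in each mode, with the three constants summing to zero. Distances below refer to $\|\cdot\|$.

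**Lemma 5.** *There are $c,C>0$ and a dyadic $h_0$ with the following property. For each $\lambda>0$ there are $C_\lambda,h_\lambda>0$ such that, w.p.a.1, for all dyadic $h\in[C_\lambda h_*,h_0]$ and all core blocks $a$:*

*(a) $\mu_h[1\mid a]\le C$, and $\mu_h[1\{\operatorname{sign}(q_e)\,f'\nabla_{ea}\le-c\}\mid a]\ge c$ for all unit $f\perp y_a$.*

*(b) $|\mu_h[\operatorname{sign}(q_e)\nabla_{ea}\mid a]|\le\lambda$ if $h\le h_\lambda$.*

*(c) For all nonnegative $f$ and $\tilde f$,*
$$\mu_h\Big[\sum_{a\ne b\in e}f_a\tilde f_b\Big]\le C\langle f\rangle\langle\tilde f\rangle+\lambda\|f\|\|\tilde f\| .$$

*(d) For all tangent fields $d$ and scalar fields $\tau$,*
$$\mu_h[(Jd)^2]\ge c\operatorname{dist}(d,\mathcal G)^2-Ch^2\|d\|^2,\qquad\mu_h\Big[\Big(\sum_{a\in e}\tau_a\Big)^2\Big]\ge c\operatorname{dist}(\tau,\mathcal G_0)^2 .$$

*Proof.* Condition on $\mathcal T$. The core directions remain independent and identically distributed within modes, and $|\mathcal T|\ge cT$ w.p.a.1.

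*Concentration.* List the modes in any order, with core sizes $m_1,m_2,m_3$. Fix a sign and a continuous matrix function $\varphi$ of the three directions. For a block $l$ of the third mode, let $Z_l$ be the block matrix with entries $w_e1\{h/2<\pm q_e\le h\}\varphi_e$, indexed by the first two modes.

When $w_e>0$, all three gradients have length at least $\kappa/2$. By (4), an entry of $Z_l$ is therefore nonzero with probability at most $Ch$, given any two of its directions. By Chernoff's bound, except with probability $n^{-30}$, all $Z_l$ have at most $d_2=C(hm_2+\log n)$ nonzero entries per row and $d_1=C(hm_1+\log n)$ per column.

Now condition on the first two modes, which makes the $Z_l$ independent. Replace $Z_l$ by zero if it violates these counts. W.p.a.1 this changes no $Z_l$ and changes the conditional means by at most $n^{-10}$. The spectral norm of $Z_l$ is then at most $C\sqrt{d_1d_2}$. Also, $Z_lZ_l'$ is at most $Cd_1$ times the diagonal matrix of row counts, whose conditional means are at most $Chm_2$. A symmetric bound holds for $Z_l'Z_l$. Matrix Bernstein gives
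$$\frac{\big\|\sum_l(Z_l-EZ_l)\big\|_{\rm op}}{hm_3\sqrt{m_1m_2}}\le C(\sqrt\chi+\chi),\qquad\chi=\frac{\log n}{m_3}+\frac{h_*}h, \tag{7}$$
where $E$ is the conditional mean. Scalar Bernstein gives the same bound for each centered row sum of $\sum_lZ_l$, divided by $hm_2m_3$. A union bound covers all dyadic $h$.

*The limit.* The conditional mean of an entry of $(2/h)Z_l$ is a bounded function of its first two directions. As $h\to0$ it converges uniformly to a continuous kernel, which is the same for both signs. This kernel is $|\nabla_{el}|^{-1}$ times the integral of $w\varphi$ against the third density over the great sphere orthogonal to $\nabla_{el}$. The boundary $\operatorname{sv}_2(G)=\kappa$ does no harm, since it is a null set in each great sphere $u'Gv=0$.

These kernels are disintegrations of one measure $\mu_0$ on $\{u'Gv=0\}$. It has bounded marginal densities, and its support contains $\mathcal Z$. Claims (b), (c) and the first part of (a) follow.

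The matrix $V(y)=\mu_0[\nabla_{ea}\nabla_{ea}'\mid y_a=y]$ is continuous in $y$ and positive definite on $y^\perp$. For rows and columns, the matrices $G_W$ in Lemma 4 produce gradients in every tangent direction. For a time block, suppose $u'\Gamma v=0$ whenever $u'Gv=0$ and $w>0$. Take $v$ near the first right singular vector of $G$ and $u$ near the second left one. Then $Gv\wedge\Gamma v=0$ on an open set, hence everywhere, and (P) applies.

So the variable $\operatorname{sign}(q_e)f'\nabla_{ea}$ is bounded, has second moment at least $c$, and has an arbitrarily small first moment by (b). Its negative part has mean at least $c$, which proves (a).

*Rigidity.* By (7), $\mu_h[(Jd)^2]$ differs by an arbitrarily small multiple of $\|d\|^2$ from a form $Q_n(d)$. This form is $\langle d_a'V(y_a)d_a\rangle$ plus empirical double averages of continuous kernels. We claim that $Q_n(d)\ge c\|d\|^2$ for $d\perp\mathcal G$, once the empirical laws are close enough to their limits.

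Otherwise there are empirical laws $P_n$ converging to the true laws $P$, and unit fields $d_n\perp\mathcal G$, with $\limsup Q_n(d_n)\le0$. Along a subsequence, the vector measures $d_nP_n$ converge weakly to $d\,P$. Here $d$ is a square integrable tangent field orthogonal to the fields defining $\mathcal G$. The kernel terms converge, and the diagonal term is lower semicontinuous. Hence $\mu_0[(Jd)^2]=0$.

Thus $d$ minimizes a nonnegative quadratic form. Its first-order condition expresses $V(y)d(y)$ as an integral of $d$ against continuous kernels, so $d$ has a continuous version. By Lemma 4, we can subtract one of the fields defining $\mathcal G$ to remove its row and column parts. The remaining time part vanishes because $V$ is positive definite. Orthogonality now gives $d=0$. The kernel terms therefore tend to zero, and $\liminf Q_n(d_n)\ge c$. This contradiction proves the claim.

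For $\gamma\in\mathcal G$, (6) gives $|J\gamma|\le Ch\|\gamma\|$ on the band. The first part of (d) follows. The second has the same proof, with $1$ in place of $\nabla_{ea}$ and part 2 of Lemma 4. ∎

### D. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* We choose constants in this order: $\eta$ small, $K$ large, $\lambda$ small, and finally $\eta_0,\eta_1$ small. The constants $c,C$ do not depend on these choices, while $c^*,C^*$ may.

Put $\sigma_1=\eta_1\sigma$ and $\rho(x)=\min\{x,x^2/\sigma_1\}$, with $\rho(x)=x$ if $\sigma=0$. It suffices to prove the result with the larger quantity $\mathcal E=\langle\rho(|\delta_a|)\rangle$. Let $s=\sigma_1+\mathcal E$, and note that $\langle|\delta|\rangle\le2s$.

By Lemma 2, every $g$ with $\mathcal E\le2\eta_0$ has bounded condition numbers. We may therefore choose $g$ to minimize $\mathcal E$, so that $s\le\eta_0+\eta_1$. Rescale $A$ and $B$ so that $\tau\perp\mathcal G_0$. Then $A$, $B$, their inverses and $\tau$ are bounded.

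If $s\le C^*h_*$, the first alternative holds. Assume otherwise, with $C^*$ so large that Lemma 5 applies to all bands below. Each of them has $h\ge c^*s$.

Let $\hat q_e$ be the analogue of $q_e$ for $g\theta$, and put $\tau_e=\sum_{a\in e}\tau_a$. Define $\Omega_h=\{a:|\delta_a|>h\}$ and $|\Omega_h|=\langle1_{\Omega_h}\rangle$. Then
$$|\Omega_h|\le\mathcal E/h\quad(h\ge s),\qquad\sum_{\text{dyadic }h\ge s}h|\Omega_h|\le2\mathcal E. \tag{8}$$
Call an entry *good* if none of its blocks is in $\Omega=\Omega_{Ks}$, and *bad* otherwise. Let $\mathcal W=\{e:q_e\hat q_e<0\}$. An entry of $\mathcal W$ with $|q_e|\ge c^*s$ has $|\Delta_e|$ bounded below. Therefore
$$\sum_{\text{dyadic }h\ge c^*s}h\,\mu_h[1_{\mathcal W}]\le C^*\mathcal D_w. \tag{9}$$

*Step 1: lengths.* We show that
$$\sigma_1\|\tau\|^2\le C^*\mathcal D_w+C\mathcal E. \tag{10}$$
This is trivial if $\mathcal E\ge\sigma_1$. Otherwise $s\le2\sigma_1$. The difference $\pi_e-\pi_e^0$ is comparable to
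$$R_e=(\hat q_e-q_e)+(1-e^{-\tau_e})q_e .$$
For good entries in a band with $h\le s$, both $\pi_e/\sigma$ and $\pi^0_e/\sigma$ are bounded by $C^*$. So $|\Delta_e|\ge c^*|R_e|/s$, and
$$\mu_h[R^21_{\rm good}]\le C^*s^2\mathcal D_w/h. \tag{11}$$
Take $h\in(s/2,s]$. Every entry of that band satisfies
$$s^2\tau_e^2\le CR_e^21_{\rm good}+C\sum_{a\in e}\min\{|\delta_a|^2,s^2\}.$$
Since $\min\{x^2,s^2\}\le s\rho(x)$, Lemma 5(a), (d) and (11) give (10).

It remains to prove $\mathcal E\le C^*\mathcal D_w$.

*Step 2: large direction errors.* Let $a\in\Omega_{b_1h}$, where $b_1$ is a large constant depending only on Lemma 5(a). Write its fitted direction as $\hat y_a=y_a\cos\psi+f\sin\psi$, with $f\perp y_a$ a unit vector and $\psi\in[0,\pi]$. The entries supplied by Lemma 5(a) satisfy
$$\operatorname{sign}(q_e)\,\hat y_a'\nabla_{ea}\le|q_e|\cos\psi-c\sin\psi\le-h/4 .$$
Indeed, either $\cos\psi\le-1/2$ or $\sin\psi\ge|\delta_a|/2$. If the other two blocks of such an entry lie outside $\Omega_{h/16}$, then $|\hat q_e-\hat y_a'\nabla_{ea}|\le h/8$ and $e\in\mathcal W$. Lemma 5(c) gives
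$$c|\Omega_{b_1h}|\le3\mu_h[1_{\mathcal W}]+(C|\Omega_{h/16}|+\lambda)\,|\Omega_{h/16}| .$$
Multiply by $h$ and sum over dyadic $h\in[Ks/(2b_1),h_0]$. By (8) and (9),
$$\langle|\delta|1_\Omega\rangle\le C^*\mathcal D_w+C(K^{-1}+\lambda)\mathcal E\le C^*\mathcal D_w+\eta\mathcal E/2 .$$
If the left side exceeds $\eta\mathcal E$, the proof is finished. So assume $\langle|\delta|1_\Omega\rangle\le\eta\mathcal E$.

*Step 3: the remaining errors are not a change of basis.* Let $d$ be the tangential part of $\delta1_{\Omega^c}$. Then
$$|\Omega|\le\frac{\eta\mathcal E}{Ks},\qquad\|d\|^2\le\|\delta1_{\Omega^c}\|^2\le Ks\mathcal E,\qquad\max_a|d_a|\le Ks. \tag{12}$$
Let $\gamma$ be the projection of $d$ on $\mathcal G$, with generators $\dot A,\dot B$. Compose $g$ with $(e^{-\dot A},e^{-\dot B})$. By (6), the new errors are $\delta_a-\gamma_a+O(\|d\||\delta_a|+\|d\|^2)$. On $\Omega$ they are at most $C|\delta_a|$. Off $\Omega$ their norm is at most
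$$\zeta=\operatorname{dist}(d,\mathcal G)+CKs(Ks\mathcal E)^{1/2}.$$
Minimality of $g$ gives $\mathcal E\le C\eta\mathcal E+C\rho(\zeta)$, so $\zeta^2\ge cs\mathcal E$. As $s$ is small, $\operatorname{dist}(d,\mathcal G)^2\ge cs\mathcal E$. By Lemma 5(d), $\mu_h[(Jd)^2]\ge cs\mathcal E$ for $h\le s$.

The field $d$ vanishes on $\Omega$. Lemma 5(c) and (12) therefore give
$$\mu_h[(Jd)^21_{\rm bad}]\le C(\eta+\lambda K)s\mathcal E,\qquad\mu_h[|Jd|1_{\rm bad}]\le C(\eta/K+\lambda)s. \tag{13}$$
Consequently, for $h\le s$,
$$\mu_h[(Jd)^21_{\rm good}]\ge cs\mathcal E. \tag{14}$$
On good entries, $\hat q_e-q_e=(Jd)_e+O(\sum_{a\in e}|\delta_a|^2)$.

*Step 4: the case $\mathcal E<\sigma_1$.* The remainder just displayed has mean square at most $CK^3s^3\mathcal E$, which is negligible in (14). Take $h\in(\eta s/2,\eta s]$. By (14), (11) and (10),
$$cs\mathcal E\le C\mu_h[R^21_{\rm good}]+C\eta^2s^2\|\tau\|^2\le C^*s\mathcal D_w+C\eta^2s\mathcal E .$$
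Hence $\mathcal E\le C^*\mathcal D_w$.

*Step 5: the case $\mathcal E\ge\sigma_1$.* Now $s\le2\mathcal E$. Put $Y_e=\operatorname{sign}(q_e)(Jd)_e$, so that $|Y_e|\le3Ks$. By (14), $\mu_h[|Y|1_{\rm good}]\ge cs/K$. By Lemma 5(b) and (13),
$$|\mu_h[Y1_{\rm good}]|\le C(\eta/K+\lambda)s .$$
The negative part of $Y1_{\rm good}$ thus has mean at least $cs/K$. So for some $b_2\in(0,1)$ that does not depend on $h$, the good entries with $Y_e\le-b_2s/K$ have $\mu_h$-mass at least $c/K^2$.

Choose $h\in(b_2s/(8K),\,b_2s/(4K)]$. These entries then satisfy
$$\operatorname{sign}(q_e)\hat q_e\le h-b_2s/K+CK^2s^2<0 .$$
They belong to $\mathcal W$, and (9) gives $s\le C^*\mathcal D_w$. ∎

*Proof of Theorem 1.* First let $\sigma\ge n^{-10}$. Since $\mathcal L(\hat\theta)\ge\mathcal L(\theta^0)$ and $n/N\le3/L^2$, Lemma 1 gives $\mathcal D(\hat\theta)\le C\log n/L^2$.

Now let $\sigma<n^{-10}$. By (4), w.p.a.1 all $|\pi^0_e|\ge n^{-4}$, all $x_e=\operatorname{sign}\pi_e^0$, and the likelihood of $\theta^0$ exceeds $1/2$. Every factor in the likelihood of $\hat\theta$ then exceeds $1/2$, so $\hat\theta$ reproduces all the signs. We may thus argue with $\sigma=0$ and $\mathcal D(\hat\theta)=0$.

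In both cases, Proposition 1 shows that Proposition 2 applies to $\hat\theta$. The first claim follows from $\langle|\delta|\rangle\le C(\mathcal E+\sqrt{\sigma\mathcal E})$. Under the condition of the second claim, (2) must hold. That claim then follows from
$$\mathcal S(\hat\theta)^2\le C\|g\hat\theta-\theta^0\|^2\le C(\|\tau\|^2+\mathcal E).\qquad∎$$

### E. Proofs of Theorem 2 and Corollary 1

Put $m=\sigma n^2$, $\epsilon=m^{-1/2}$ and $\epsilon_1=\epsilon^2+\epsilon n^{-0.05}$. Write $X\lesssim Y$ if $X\le Y\log^Cn$ w.p.a.1. We use the local coordinates
$$\theta_a=\theta_a^0+P_a\beta_a,\qquad P_a=\sigma I+\theta_a^0\theta_a^{0\prime}.$$
Let $z_e(\beta)=\pi_e/\sigma$ and $z_e=z_e(0)$. The function $z_e(\beta)$ is affine in each of its three blocks, with coefficients $O(1+|z_e|)$. Its gradient at zero is the vector $\xi_e$ with blocks $\xi_{ea}=\partial_{\theta_a}\pi_e^0+z_e\theta^0_a$.

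In Proposition 2, the coordinates of $g\theta$ satisfy $|\beta_a|\le C(|\tau_a|+|\delta_a|/\sigma)$. As $\sigma/h_*\to\infty$, (2) holds and gives
$$\langle\min\{1,|\beta_a|^2\}\rangle\le C\mathcal D_w(\theta)/\sigma. \tag{15}$$

Call $e$ *active* if $|z_e|\le b_3\log n$, for a large constant $b_3$. W.p.a.1, every inactive entry has $x_e=\operatorname{sign}z_e$. Fix a small $b_4>0$ such that $|z_e(\beta)-z_e|\le(1+|z_e|)/2$ whenever $\max_{a\in e}|\beta_a|\le b_4$. On this region, $l_e(z_e(\beta))$ and its first three derivatives are $\lesssim1$ for active entries and at most $n^{-10}$ for the others.

*Step 1: discarding singular entries.* This is done only in the analysis. If $\sigma\ge n^{-1/2}$, discard nothing. Otherwise, discard the times with $\operatorname{sv}_2(G_t)<n^{-0.8}$, together with their entries. Discard also the entries with $\min_a|\nabla_{ea}|<n^{-0.9}$. The entries with $w_e>0$ are retained.

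We have $P(\operatorname{sv}_2(G_t)\le x)\le Cx$, by comparison with the smallest singular value of a $2\times2$ Gaussian matrix. The vectors $G_tv_j$ and $G_t'u_i$ have bounded densities in dimension at least two. Also $|G_t'u|\ge c|f'u|$ for a top left singular vector $f$, so (4) gives $P(|q_e|\le x\mid G_t)\le Cx\log(2/x)$ for $x\le1$. By these facts, (4) and Markov's inequality, the number of discarded active entries is $\lesssim nm\,n^{-0.8}$. Since $\epsilon\ge n^{-3/4}$ whenever anything is discarded, this number is $\lesssim nm\epsilon_1$.

*Step 2: sums through one block.* Let $\omega_e=\exp(-c|q_e|/\sigma)$ with $c$ small, so that $I_e(z_e)(1+|z_e|)^2\le C\omega_e$. By (4) and Chernoff's bound, w.p.a.1 the sum of $\omega_e$ over the retained entries through any two given blocks is at most $C(mn^{-0.1}+\log n)$. Its conditional mean obeys the same bound. The conditional mean of $\omega_e$ is at most $C\sigma$ given a row or a column, and at most $C\sigma\log n$ given a time.

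Fix a block $a$ and a function $f_e$ of the three directions with $|f_e|\le C\omega_e$. Apply Bernstein's inequality over one of the other modes, truncating as in Lemma 5. Then apply it to the conditional mean, over the remaining mode. This shows that $m^{-1}\sum f_e$, summed over the retained $e\ni a$, is within $o(1)$ of its mean given $y_a$, simultaneously for all $a$. In particular,
$$m^{-1}\sum_{\text{retained }e\ni a}\omega_e\le\begin{cases}C&\text{for rows and columns},\\C\log n&\text{for times}.\end{cases} \tag{16}$$
The same argument with width $\sigma\log n$ shows that each block lies in $\lesssim m$ retained active entries.

We also claim that, for every retained block and all $\beta_a$,
$$m^{-1}\sum_{\text{retained }e\ni a,\ |q_e|\le\sigma}(\xi_{ea}'\beta_a)^2\ge c|\beta_a|^2. \tag{17}$$
Write $P_a\beta_a=\sigma\Gamma+\tau y_a$ with $\Gamma\perp y_a$. Then $|\Gamma|^2+\tau^2\asymp|\beta_a|^2$ and $|\xi_{ea}'\beta_a|\asymp|\nabla_{ea}'\Gamma+\tau q_e/\sigma|$. By the concentration just proved, it suffices to bound the mean given $y_a$. The densities are bounded below, so we may use uniform laws. For $y$ uniform on a sphere and a unit vector $f$, symmetry gives
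$$E[(x'y)^21\{|f'y|\le\sigma\}]\ge c\sigma\{|f\wedge x|^2+\sigma^2(f'x)^2\}.$$
For a row or a column, apply this with $y=G_t$ and $f=u_iv_j'$. For a time block with direction $G$, apply it with $y=u$, $f=\overline{Gv}$ and $x=\Gamma v+\tau Gv/\sigma$, and again with the roles of $u$ and $v$ exchanged. The resulting lower bound is $c\sigma$ times
$$E|Gv\wedge\Gamma v|^2+E|G'u\wedge\Gamma'u|^2+E(\sigma f'\Gamma v+\tau|Gv|)^2 .$$
By (P) and compactness, the first two terms together are at least $c|\Gamma|^2$, uniformly over all unit $G$. The third term then controls $\tau^2$.

Discarding removes only a fraction $o(1)$ of the slabs used here, on which the integrands are bounded. For rows and columns this is clear. For a retained time, $|Gv|<n^{-0.9}$ has probability $o(1)$. Moreover, $|G'u|<n^{-0.9}$ forces $|f_1'u|\le n^{-0.1}$, where $f_1\perp Gv$ is a unit vector in the span of the first two left singular vectors. This event has conditional probability $o(1)$ in the slab. Thus (17) holds.

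*Step 3: the information matrix.* From now on, vectors are indexed by the retained blocks, with $\|x\|_1=n^{-1}\sum|x_a|$ and $\|x\|_2^2=n^{-1}\sum|x_a|^2$. Define
$$H=\frac1m\sum_{\rm retained}I_e(z_e)\xi_e\xi_e',\qquad S=\frac1m\sum_{\rm retained}\dot l_e(z_e)\xi_e,$$
and let $D$ be the block diagonal part of $H$. Given $\theta^0$, $S$ has mean zero and covariance $H/m$. By (16) and (17), $\|H\|_{1\to1}\le C\log n$ and $D\succeq cI$.

Let $\mathcal K$ be the tangent space of the orbit $\{g\theta^0\}$ in the coordinates $\beta$. Then $H\mathcal K=0$. At fixed $n$, apply (15) to the normalized version of $\theta^0+tP\beta$, divide by $t^2$, and let $t\to0$. Since $\dot\Psi_e^2\le I_e$, we obtain $\gamma\in\mathcal K$ with
$$\langle|\beta-\gamma|^2\rangle\le C\beta'H\beta/n .$$
To cover the retained times outside the core, apply (17) to $\beta-\gamma$ and use
$$|\xi_{et}'(\beta-\gamma)_t|\le|\xi_e'\beta|+C|(\beta-\gamma)_i|+C|(\beta-\gamma)_j|\qquad(|q_e|\le\sigma).$$
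Summing with (16) gives $\|\beta-\gamma\|_2^2\le C\beta'H\beta/n$. Hence
$$\ker H=\mathcal K,\qquad\operatorname{spec}(H)\subset\{0\}\cup[c,\,C\log n]. \tag{18}$$

*Step 4: a preliminary bound.* Let $\beta$ now be the coordinates of $g\hat\theta$, with $g$ from Proposition 2, and put $\hat z_e=z_e(\beta)$. If $|\beta_i|,|\beta_j|\le b_4$, boundedness of the fitted factors gives
$$\hat z_e=\{1+O(|\beta_i|+|\beta_j|)\}(z_e+\xi_{et}'\beta_t)+O(|\beta_i|+|\beta_j|).$$
For all entries with $|q_e|\le\sigma$, it follows that
$$\min\{1,(\xi_{et}'\beta_t)^2\}\le C\big(\Delta_e^2+\min\{1,|\beta_i|^2\}+\min\{1,|\beta_j|^2\}\big).$$
Combining this with (15)–(17) and Lemma 1 yields $\|\min\{1,|\beta|\}\|_2^2\le C\epsilon^2\log n$.

Call a retained block an *outlier* if $|\beta_a|>b_4$, and an *inlier* otherwise. There are $\lesssim n\epsilon^2$ outliers. Let $\tilde\beta$ equal $\beta$ on inliers and zero on outliers. Let $\mathcal O$ consist of the discarded entries and the entries through outliers. It contains $\lesssim nm\epsilon_1$ active entries.

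Given $\theta^0$, there are at most $2^n$ possibilities for $\mathcal O$. Apply Lemma 1 to its complement and use $\mathcal L(\hat\theta)\ge\mathcal L(\theta^0)$. This gives
$$\sum_{\mathcal O}|l_e(\hat z_e)|\le\sum_{\mathcal O}|l_e(z_e)|+Cn\log n\lesssim nm\epsilon_1 .$$
For both links and all $z$, the quantity $|\dot l_e(z)|(1+|z|)+I_e(z)(1+|z|)^2$ is at most $C\log^4n\,|l_e(z)|+n^{-10}$. Therefore
$$\sum_{\mathcal O}\big\{|\dot l_e(\hat z_e)|(1+|\hat z_e|)+I_e(\hat z_e)(1+|\hat z_e|)^2\big\}\lesssim nm\epsilon_1. \tag{19}$$

*Step 5: the first-order condition.* By invariance, $\hat\theta$ maximizes $\mathcal L$ subject only to the requirement that the normalized lengths
$$|\Sigma_r^{-1/2}r_i|,\qquad|\Sigma_c^{-1/2}c_j|,\qquad|\Sigma_r^{1/2}F_t\Sigma_c^{1/2}|$$
lie in $[M_1^{-1},M_1]$. By Theorem 1, the matrices $\Sigma_r,\Sigma_c$ of $g\hat\theta$ differ from the true ones by $o_p(1)$. For small $b_4$, no inlier is therefore on the boundary, and there are $o_p(n)$ boundary blocks.

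Move each inlier at unit speed along its likelihood gradient. Move each boundary block radially, toward the interior of the allowed interval, at a large constant speed. The matrices $\Sigma_r,\Sigma_c$ change at a bounded rate, to which the boundary blocks contribute $o_p(1)$. The motion is thus feasible for a short time. Optimality and (19) give
$$\sum_{\rm inliers}|\partial_{\theta_a}\mathcal L(g\hat\theta)|\le C\sum_{\mathcal O}|\dot l_e(\hat z_e)\hat z_e|\lesssim nm\epsilon_1. \tag{20}$$

For an inlier $a$ and any $e\ni a$, we have $|\partial_{\beta_a}z_e(\beta)|\le C(1+|\hat z_e|)$. By (19), we can remove the entries of $\mathcal O$ from the gradient in $\beta$ at a total cost $\lesssim nm\epsilon_1$. Expand the other terms around $\beta=0$. By Step 2, the quadratic remainders total $\lesssim nm\|\tilde\beta\|_2^2$. Restoring the retained entries of $\mathcal O$ in the expansion costs $\lesssim nm\epsilon_1$. Hence
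$$\|S+\hat H\tilde\beta\|_1\lesssim\epsilon_1,$$
where $\hat H$ is $m^{-1}$ times the observed Hessian of the retained entries at $\beta=0$.

Given $\theta^0$, the mean of $\hat H$ is $-H$. Its active summands are independent, have norms $\lesssim1/m$, and each involves three blocks. Matrix Bernstein and Step 2 give $\|\hat H+H\|_{\rm op}\lesssim\epsilon$. We conclude that
$$\|H\tilde\beta-S\|_1\lesssim\epsilon_1. \tag{21}$$

*Step 6: the oracle solution.* The sum of $\omega_e$ over the entries through two given blocks has second moment at most $C(n\sigma+n^2\sigma^2\log n)$. This follows from (4) and $E\min\{1,\sigma/|\nabla_{ea}|\}^2\le C\sigma^2\log n$. So $n^{-1}|H-D|^2\lesssim m^{-1}+n^{-1}$ in the Frobenius norm, and
$$E\big[\|(H-D)D^{-1}S\|_2^2\mid\theta^0\big]\lesssim\epsilon^2(m^{-1}+n^{-1}).$$
Also $\|D^{-1}S\|_2=O_p(\epsilon)$. Put $x=\tilde\beta-D^{-1}S$. With (21), we obtain, for some $\nu_1>0$ and w.p.a.1,
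$$\|x\|_2\le\epsilon\log n,\qquad\|Hx\|_1\le\epsilon n^{-\nu_1}. \tag{22}$$

*Step 7: inversion.* The residual in (22) is small only in $\ell_1$, while (18) is an $\ell_2$ statement. We connect them by Chebyshev approximation, as Demko et al. (1984) did for inverses of band matrices.

Let $\mathcal P$ be the Chebyshev polynomial of degree $d=\lceil\log^{3/4}n\rceil$ for the interval $[c,C\log n]$, normalized by $\mathcal P(0)=1$. On that interval, $|\mathcal P|\le2\exp(-c\log^{1/4}n)$. As a polynomial in $t/(C\log n)$, $\mathcal P(t)$ has coefficients with absolute sum at most $C^d$. Writing $\mathcal P(t)=1-t\mathcal Q(t)$, we get $\|\mathcal Q(H)\|_{1\to1}\le C^d=n^{o(1)}$.

Let $\gamma$ be the projection of $x$ on $\mathcal K$. Then $\|\gamma\|_2\le\epsilon\log n$, and by (18) and (22),
$$\|x-\gamma\|_1\le\|\mathcal P(H)(x-\gamma)\|_2+\|\mathcal Q(H)Hx\|_1=o_p(\epsilon).$$

We now absorb $\gamma$ into $g$. Write its generators as $\dot A=\alpha_1I+\sigma A_1$ and $\dot B=\alpha_2I+\sigma B_1$, with $A_1,B_1$ traceless. As in (6), the $\alpha_1,\alpha_2,A_1,B_1$ are $O(\|\gamma\|_2)$. On each block, the generator conjugated by $P_a$ therefore has norm $O(\|\gamma\|_2)$. Composing $g$ with $(e^{-\dot A},e^{-\dot B})$ changes the inlier coordinates to
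$$\beta_a^{\rm new}=\beta_a-\gamma_a+O\{\|\gamma\|_2(|\beta_a|+\|\gamma\|_2)\}.$$
Consequently,
$$n^{-1}\sum_{\rm inliers}|\beta_a^{\rm new}-D_a^{-1}S_a|=o_p(\epsilon). \tag{23}$$

*Step 8: conclusion.* The quantities $m^{-1}P_aU_a$ and $m^{-1}P_a\mathcal I_aP_a$ differ from $S_a$ and $D_a$ only through discarded entries. By Step 1, the mean differences are $\lesssim\epsilon_1$. The mean of $|D_a|$ is bounded, $D_a\succeq cI$, and all but $o_p(n)$ blocks are inliers. So (23) implies (3).

Given $\theta^0$, the vector $\sqrt m\,D_a^{-1/2}S_a$ is a sum of independent centered terms and has identity covariance. By (16), the third absolute moments of these terms sum to $O(\epsilon\log n)$. Lyapunov's theorem gives the normal limit.

For Corollary 1, compare $\mathcal I_a(g\hat\theta)$ with $\mathcal I_a$, using (19) on $\mathcal O$ and a Lipschitz bound elsewhere. This gives
$$n^{-1}\sum_{\rm inliers}\big|m^{-1}P_a\{\mathcal I_a(g\hat\theta)-\mathcal I_a\}P_a\big|\lesssim\epsilon_1+\|\tilde\beta\|_1\lesssim\epsilon .$$
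The correction of $g$ in Step 7 multiplies $P_a\mathcal I_a(g\hat\theta)P_a$ on each side by $I+o_p(1)$. Finally, the quadratic form in the corollary is invariant under changes of basis. ∎

### F. Proof of Theorem 3

We construct two separated parameters $\theta^0$ and $\theta^1$ that have the same joint law with one data set. Work in the longest mode, where each block has $L^2$ entries.

For each block in the second half of this mode, independently propose a new value by a symmetric rule. Accept it with probability equal to the minimum of one and the likelihood ratio. Call the result $\theta^1$. Under the uniform priors below, this Metropolis step preserves the joint law of the parameter and the data. The rejection probability is the expected total variation distance between the laws of the block's data under the old and the proposed value.

For both links, the squared Hellinger distance between natural parameters $z$ and $z+x$ is at most
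$$C\min\{1,x^2\}\exp\{-c(|z|-|x|)_+\}. \tag{24}$$

*Directions.* Let all lengths be one, and put $\epsilon=b(\sqrt\sigma/L+1/L^2)$ for a small $b$. Propose a uniform point of the sphere at distance $\epsilon$ from the current one. By (4) and (24), the expected squared Hellinger distance per entry is at most $C\epsilon^2/(\sigma+\epsilon)\le Cb/L^2$. For $\sigma=0$ this follows directly from (4). The rejection probability is thus at most $C\sqrt b$.

The cores of $\theta^0$ and $\theta^1$ differ by a fraction $o_p(1)$. By Markov's inequality, with probability at least $0.9$, a fixed positive fraction of their common core blocks in this mode moves by $\epsilon$.

Suppose that $\tilde\theta$ has direction loss below $b'\epsilon$ for both parameters. In this mode, the two changes of basis differ by a linear map $W$, which we scale to $|W|=1$. By Lemma 2 its condition number is bounded. So the mean of $|\overline{Wy_a}-\bar\theta_a^1|$ over the common core is at most $Cb'\epsilon$.

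On the first half of the mode, $\bar\theta_a^1=y_a$. There the mean of $|Wy_a\wedge y_a|$ converges uniformly to a seminorm in $W$ that vanishes only on scalar matrices. Hence $W$ is within $Cb'\epsilon$ of a scalar matrix, and the scalar must be positive. The mean of $|y_a-\bar\theta^1_a|$ is then at most $Cb'\epsilon$, which is a contradiction for small $b'$.

So at least one of the two losses is at least $b'\epsilon$, with probability at least $0.9-o(1)$. The two losses have the same law, and the first bound follows.

*Signal.* Put $\epsilon=b\min\{1,1/(\sqrt\sigma L)\}$. Let the lengths in the longest mode be independent and uniform on $\{1,1+\epsilon\}$, and let all other lengths be one. Propose the other length. By (4) and (24), the expected squared Hellinger distance per entry is at most $C\sigma\epsilon^2\le Cb^2/L^2$.

With probability at least $0.9$, all but a small fraction of the proposals are therefore accepted. The mean of $q_e^2$ over the core entries in the second half converges to a positive constant, and $|q_e|\le1$. The two signal arrays are then at distance at least $c\epsilon$. The triangle inequality and equality of laws give the second bound. ∎

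## References

Arias-Castro, E., Berenfeld, C., Kane, D., 2023. Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding. arXiv:2310.00211.

Chen, E.Y., Fan, J., 2023. Statistical inference for high-dimensional matrix-variate factor models. *Journal of the American Statistical Association* 118, 1038–1055.

Chen, M., Fernández-Val, I., Weidner, M., 2021. Nonlinear factor models for network and panel data. *Journal of Econometrics* 220, 296–324.

Cui, C., Xu, G., 2025. Identifiability and inference for generalized latent factor models. arXiv:2508.05866.

Davenport, M.A., Plan, Y., van den Berg, E., Wootters, M., 2014. 1-bit matrix completion. *Information and Inference* 3, 189–223.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

Ghadermarzy, N., Plan, Y., Yilmaz, O., 2019. Learning tensors from partial binary measurements. *IEEE Transactions on Signal Processing* 67, 29–40.

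Hsu, D., Mazumdar, A., 2024. On the sample complexity of parameter estimation in logistic regression with normal design. *Conference on Learning Theory*.

Huang, C., Gu, Y., 2026. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

Kleindessner, M., von Luxburg, U., 2014. Uniqueness of ordinal embedding. *Conference on Learning Theory*.

Kong, X., Zhang, T., 2024. Generalized matrix factor model. arXiv:2409.10001.

Kuchelmeister, F., van de Geer, S., 2024. Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*.

Liu, W., Lin, H., Zheng, S., Liu, J., 2023. Generalized factor model for ultra-high dimensional correlated variables with mixed types. *Journal of the American Statistical Association* 118, 1385–1401.

Shepard, R.N., 1966. Metric structures in ordinal data. *Journal of Mathematical Psychology* 3, 287–315.

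Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Wang, D., Liu, X., Chen, R., 2019. Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208, 231–248.

Wang, F., 2022. Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics* 229, 180–200.

Wang, M., Li, L., 2020. Learning from binary multiway data: probabilistic tensor decomposition and its statistical optimality. *Journal of Machine Learning Research* 21(154), 1–38.

Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics* 23, 339–362.

Yu, L., He, Y., Kong, X., Zhang, X., 2022. Projected estimation for large-dimensional matrix factor models. *Journal of Econometrics* 229, 201–217.
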